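# Social welfare without local information: a volume entropy criterion for institutional rewards on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that an institution rewarding cooperators needs neighbourhood information in order to be efficient. We study when this is true. Agents on a bounded-degree network follow the Fermi rule and mutate at rate $\mu$. Rewards are inefficient transfers, and full cooperation is the unique social optimum. We measure the long-run welfare loss per head, letting first the population size $N\to\infty$ and then $\mu\to0$.

A simple local scheme has vanishing loss on every such network. We show that a fixed timetable of offers, which uses no observations, also has vanishing loss whenever the *minimal volume entropy* of the network is zero. This holds at every selection intensity. Conversely, suppose that defectors always out-earn adjacent unrewarded cooperators and that selection is sufficiently strong. Then every policy receiving $o(N)$ bits per generation loses at least a constant multiple of this entropy. In that regime, local information has no limiting welfare value exactly when the entropy is zero. For vertex-transitive networks, this means subexponential growth.

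In the same regime, the least loss without local information on the $d$-dimensional lattice is $\mu^{1/(d+2)+o(1)}$. It stays bounded away from zero if all cooperators must receive the same offer. Under sufficiently strong selection, the exponent $1/4$ also holds for the weak Prisoner's Dilemma on the square lattice with temptation $3/2<b<2$.

## 1 Introduction

An external institution can sustain cooperation by paying those who cooperate [1, 2]. In a structured population it must also decide whom to pay, and on what information. Han et al. [3] compared two schemes on the square lattice. The global scheme, POP, pays all cooperators when their total number is low. The local scheme, NEB, pays those with few cooperating neighbours. In simulations, NEB was much cheaper.

Nguyen et al. [4] proposed judging such schemes by social welfare, that is, total payoff net of institutional spending. They asked whether local strategies keep their advantage under this objective, and how spatial structure affects the benefit of making interference conditional. Their evidence for structured populations comes from simulations of POP and NEB.

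These two schemes differ in two ways. NEB knows where the defectors are, and it also treats different agents differently. To isolate the value of the information, NEB must be compared with the best of all policies that lack it. We therefore ask:

- **RQ1:** On which networks can an institution with only global information approach the maximal social welfare?
- **RQ2:** How much welfare must such an institution lose on a lattice?

We answer these questions for asynchronous Fermi dynamics on large bounded-degree networks, with inefficient rewards and games in which full cooperation is uniquely optimal. We include a small mutation rate $\mu$, since otherwise full cooperation is absorbing and costs nothing to maintain. Our contributions are the following.

- We construct timetables whose loss vanishes as $\mu\to0$ on every network family of zero minimal volume entropy, at any selection intensity. They consist of travelling waves of reward and a few permanently rewarded agents.
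- We prove the converse, against all policies with global information, for *strict dilemmas* under sufficiently strong selection. These are games in which a defector always out-earns an adjacent unrewarded cooperator.
- For the same games and selection intensities, we separate three levels of loss on the square lattice. The loss is of order one for POP-type policies, $\mu^{1/4+o(1)}$ for the best policy with global information, and $\mu^{1+o(1)}$ for NEB. The last two rates also hold under sufficiently strong selection for the game simulated in [4], with $3/2<b<2$.

## 2 Literature review

For well-mixed populations, incentive costs were analysed in [1, 2] and social welfare in [4, 5]. For structured populations, the welfare comparisons in [4, 6] are numerical. Wang et al. [7] derive cost-optimal incentive protocols on regular networks in the weak selection limit. We know of no earlier welfare bound over all policies with a given amount of information in these models.

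The closest question has been studied in epidemic control. With full information, the budget needed to eradicate an infection quickly is related to the cutwidth of the graph [8]. Hoffmann and Caramanis [9] show that blind curing needs a much larger budget on binary trees. Pulsed curing on networks is studied in [10]. Our problem differs in two respects. Defectors reappear everywhere at all times, and a reward can convert a defector only through an adjacent cooperator.

Hutchcroft, Rospuskova and Tamuz [11] prove that efficient local coordination is possible exactly on amenable networks, meaning those that fall into bounded pieces when a small fraction of the edges is deleted. Our criterion is of the same kind but is strictly stronger (Proposition 3). Its name is borrowed from the minimal volume entropy of graphs [12]. That invariant measures growth in the universal cover, whereas ours measures growth in the network itself.

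The key step in our lower bounds adapts Vanneuville's stochastic comparison for percolation [13] to an inhomogeneous space–time setting.

## 3 Models and Methods

### 3.1 Problem setup

**Game and dynamics.** Let $G=(V,E)$ be a connected graph with $N$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Write $B(v,k)$ for the ball of radius $k$ around $v$. Each agent plays $\mathsf C$ or $\mathsf D$ against all its neighbours. The payoffs $R,S,T,P$ have their usual meaning and satisfy
$$2R>T+S,\qquad R>P .$$
Let $\Pi_v$ be the accumulated game payoff of $v$. Put $X_v=1$ if $v$ defects and $X_v=0$ otherwise, and let $y_v(t)=\mathbb E X_v(t)$.

The institution makes offers $\theta_v(t)\ge0$. If $v$ cooperates, the institution spends $\theta_v$ and $v$ receives $a\theta_v$. Thus the fitness of $v$ is $f_v=\Pi_v+a\theta_v(1-X_v)$. We take $0<a<1$, since for $a\ge1$ spending does not reduce welfare.

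At rate one, each agent $v$ picks a uniform neighbour $u$ and copies it with probability $F(\beta(f_u-f_v))$. Here $F(x)=(1+e^{-x})^{-1}$ and $0<\beta<\infty$. Each agent also switches strategy spontaneously at rate $\mu$. A generation is one unit of time. Throughout,
$$\Lambda=\log(1/\mu),\qquad r=1/(2\Delta).$$

**Social welfare.** Following [4], set $SW=\sum_v f_v-\sum_v\theta_v(1-X_v)$. If $e_{\mathsf{CD}}$ and $e_{\mathsf{DD}}$ count the edges of each type, then
$$2R|E|-SW=(2R-T-S)e_{\mathsf{CD}}+2(R-P)e_{\mathsf{DD}}+(1-a)\sum_v\theta_v(1-X_v).$$
So $2R|E|$ is the maximal welfare. The *loss* of a policy is
$$\limsup_{t\to\infty}\frac1{Nt}\int_0^t\mathbb E\big[2R|E|-SW(s)\big]\,ds .$$
Up to constant factors, it is the long-run mean of
$$J(t)=\frac1N\sum_v\big[X_v(t)+\theta_v(t)(1-X_v(t))\big].$$
All our bounds hold for every initial configuration.

**Interference strategies.** The institution knows $G$. Fix any function $I(N)=o(N)$. We consider four classes of policies.

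- A *local* policy chooses $\theta_v$ from the current strategies in $B(v,1)$. NEB is an example.
- A *global* policy receives one report of at most $I(N)$ bits at each integer time. The report may be any function of the history, such as the number of cooperators. Offers may depend on the agent, the time, the reports so far and an independent random seed.
- A *uniform* policy is a global policy that makes the same offer to all agents. POP is an example.
- A *timetable*, or blind policy, is a collection of deterministic, measurable, locally bounded functions $\theta_v(t)$. Only cooperators are paid, but the take-up of offers is never fed back.

A *family* is a sequence $(G_n)$ of graphs as above, with a common $\Delta$ and $N\to\infty$. For each class we take the infimum of the loss on $G_n$, and then the upper limit in $n$. This defines $L_{\rm loc}(\mu)$, $L_{\rm glob}(\mu)$, $L_{\rm unif}(\mu)$ and $L_{\rm blind}(\mu)$. Clearly $L_{\rm glob}\le L_{\rm blind}$.

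**Games used in the lower bounds.** These bounds require that defection can spread. We treat two settings.

- **(SD)** *Strict dilemma.* There is $\delta>0$ such that $\Pi_u\ge\Pi_v+\delta$ whenever a defector $u$ is adjacent to a cooperator $v$. The Donation Game with cost $1$ and benefit $b>1$ is an example if $\delta=\Delta-(\Delta-2)b>0$, since $\Pi_u\ge b$ and $\Pi_v\le(\Delta-1)b-\Delta$.
- **(PD)** *The lattice game of [3, 4].* Here $G_n=(\mathbb Z/n\mathbb Z)^2$, $T=b$, $R=1$ and $P=S=0$, and we take $3/2<b<2$. The game payoffs of an adjacent cooperator and defector differ by at least $\delta=\min(2b-3,\,2-b)$. A defector with two or more cooperating neighbours out-earns all of them.

Constants $c,C>0$ may change from line to line. They depend only on $\Delta$, the game, $\delta$, $a$ and $\beta$. We always take $\mu$ small in terms of these parameters.

### 3.2 Minimal volume entropy

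Give each edge a length $\ell_e\ge0$, and let $d_\ell$ be the resulting shortest-path distance. For $K\ge2$, define
$$h_K(G)=\inf\Big\{\frac1N\sum_e\ell_e\ :\ \sum_{u\in V}e^{-d_\ell(v,u)}\le K\ \text{ for all }v\Big\}.$$
The *minimal volume entropy* of a family is
$$h=\lim_{K\to\infty}\limsup_{n\to\infty}h_K(G_n).$$
It is the least length per head that brings the exponential growth rate of all balls down to one. The choice $\ell\equiv\log(2\Delta)$ shows that $h\le\Delta\log(2\Delta)$.

### 3.3 Graphical construction and tools

We build all processes from the same independent Poisson clocks. For each ordered pair of neighbours and each strategy $s$, a clock $(u\to v,s)$ rings at rate one. Each ring carries a uniform mark in $[0,1]$. At a ring, if $u$ plays $s$ and the mark is at most $F(\beta(f_u-f_v))/\deg v$, then $v$ adopts $s$. For each $v$ and $s$, a mutation clock of rate $\mu$ sets $v$ to $s$.

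An agent changes strategy at rate at most $2$. Hence, whatever the past, it keeps its strategy for a further time $t$ with probability at least $e^{-2t}$. We call this *inertia*.

Besides the inequalities of Harris and Hoeffding, we use three published results.

- **Domination [14].** For every $D$ and $p<1$ there is $\epsilon>0$ with the following property. Take $0$–$1$ variables indexed by a graph of degree at most $D$. Suppose each has mean at least $1-\epsilon$ and is independent of the collection of its non-neighbours. Then they stochastically dominate independent Bernoulli$(p)$ variables.
- **Oriented percolation [15].** In supercritical oriented bond percolation in two dimensions, let $Z_k$ count the vertices of level $k$ reached from the origin. On the event of survival, $Z_k/k$ converges almost surely to a positive constant. By Fatou's lemma, $\inf_k\mathbb EZ_k/(k+1)>0$.
- **Separators [16].** For every $k\ge1$, a planar graph has a set of $O(N/\sqrt k)$ vertices whose removal leaves components of size at most $k$.

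## 4 Results

We first state the results. We then construct the policies, prove the lower bounds, and examine the entropy of particular networks.

### 4.1 Main statements

**Theorem 1.** *Consider any family, with minimal volume entropy $h$.*

*(a) For every $\beta$, we have $c\mu\le L_{\rm loc}(\mu)\le C\mu\Lambda$. The lower bound holds for every policy.*

*(b) For every $\beta$,*
$$\limsup_{\mu\to0}L_{\rm blind}(\mu)\le C\sqrt{h\log(2+1/h)},$$
*where the right side is $0$ if $h=0$.*

*(c) There is $\beta_0=\beta_0(\Delta,\delta)$ such that, in setting (SD) with $\beta\ge\beta_0$, we have $L_{\rm glob}(\mu)\ge ch$.*

*In particular, under the hypotheses of (c), $L_{\rm glob}(\mu)-L_{\rm loc}(\mu)\to0$ as $\mu\to0$ if and only if $h=0$.*

**Theorem 2.** *Let $G_n=(\mathbb Z/n\mathbb Z)^d$.*

*(a) For every $\beta$, we have $L_{\rm blind}(\mu)\le C\Lambda^2\mu^{1/(d+2)}$. The bound $C\Lambda^2\mu^{1/4}$ also holds for every planar family.*

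*(b) In settings (SD) and (PD) with $\beta\ge\beta_0(\Delta,\delta)$, we have $L_{\rm glob}(\mu)\ge c\mu^{1/(d+2)}$.*

*(c) In setting (SD) with $\beta\ge\beta_0(\Delta,\delta)$, we have $L_{\rm unif}(\mu)\ge c$.*

A family has *subexponential growth* if for every $\gamma>0$ there is $K$ such that $|B(v,k)|\le Ke^{\gamma k}$ for all $n,v,k$. It is *amenable* if, for every $\epsilon>0$, one can delete at most $\epsilon N$ edges from each $G_n$ and leave components of size bounded independently of $n$.

**Proposition 3.** *Subexponential growth implies $h=0$, and the converse holds for vertex-transitive families. Moreover, $h=0$ implies amenability, so expander families have $h>0$. There are amenable families with $h>0$.*

### 4.2 Local rewards and travelling waves

Let $\Gamma=2\Delta\max(|R|,|S|,|T|,|P|)$. An agent is *protected at level $w\ge1$* if its offer is at least $(\Gamma+w/\beta)/a$. The smallest such offer is at most $Cw$. A protected cooperator copies any given defecting neighbour at rate at most $e^{-w}$, and is copied by that neighbour at rate at least $r$.

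**Lemma 4.** *Suppose each of two adjacent agents is protected at level $\Lambda$ whenever it cooperates and has a defecting neighbour. Then, at all large times, each defects with probability at most $C\mu$.*

*Proof.* The number of defectors in the pair is dominated by the birth–death chain with rates
$$0\to1:\ 2(\Delta+1)\mu,\qquad 1\to2:\ (\Delta+1)\mu,\qquad 1\to0:\ r,\qquad 2\to1:\ \mu .$$
Its stationary law satisfies $\pi_1\le C\mu$ and $\pi_2=(\Delta+1)\pi_1$. ∎

*Proof of Theorem 1(a).* Protect at level $\Lambda$ every cooperator that has a defecting neighbour. This is an NEB scheme. By Lemma 4, the long-run densities of defectors and of paid agents are at most $C\mu$. This gives the upper bound. Under any policy, $y_v'\ge\mu(1-y_v)-2y_v$, which gives the lower bound. ∎

Our timetables use *walls*. These are numbers $w_v\in\{0\}\cup[1,\infty)$, with mean $\bar w$, and each $v$ with $w_v>0$ is permanently protected at level $w_v$. An *arrow* from $u$ to $v$ is a ring of $(u\to v,\mathsf D)$ with mark at most $e^{-w_v}$. Defection can be copied only along arrows.

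A *chain* is a sequence of consecutive arrows at increasing times. In a time interval of length $2\tau$, the expected number of chains along a given walk $v_k\to\dots\to v_0$ is
$$\frac{(2\tau)^k}{k!}\prod_{i<k}e^{-w_{v_i}}.\tag{1}$$

**Lemma 5.** *Let $\tau\ge4\Delta\Lambda$ and $\Theta\ge1+\log(20\Delta^2)$. Suppose each $v$ lies in a set $U_v$ of size at most $K$. Suppose also that, in an interval of length $2\tau$, a chain leads from outside $U_v$ to $v$ with probability at most $\varepsilon$. Then some timetable has loss at most*
$$C\Big[\bar w+\frac{\Theta\Lambda}{\tau}+\frac\Lambda N+\mu\tau K\exp(C\tau e^{-\Theta})+\varepsilon\Big].$$

*Proof.* **Step 1: the timetable.** Put $A=4\Delta=2/r$. Choose a maximal set of vertices at mutual distances greater than $\tau/A$, and call them *anchors*. Their balls of radius $\tau/(2A)$ are disjoint and $G$ is connected, so there are at most $1+2AN/\tau$ anchors. The distance $\varphi(v)$ from $v$ to the anchors is at most $\tau/A$.

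In addition to the walls, permanently protect each anchor and one of its neighbours at level $\Lambda$. For each integer $j\ge0$, *wave $j$* protects $v$ at level $\Theta$ while
$$s_v:=(t-j\tau)/A-\varphi(v)\in[0,2\Lambda+1].$$
Make the smallest offers that meet all these requirements. They account for the first three terms of the bound.

**Step 2: the crest of a wave contains few defectors.** Fix a large $j$ and measure time from $j\tau$. Each non-anchor $v$ has a neighbour $v^*$ with $\varphi(v^*)=\varphi(v)-1$, so that $s_{v^*}=s_v+1$. While $0<s_v<2\Lambda$, both are protected. The probability that $v$ defects and $v^*$ cooperates is at least $\max(0,y_v-y_{v^*})$. Therefore, in this range,
$$y_v'\le\mu+e^{-\Theta}\sum_{u\sim v}y_u-r\,\mathbf 1_{\{s_v<\Lambda\}}(y_v-y_{v^*}).\tag{2}$$
Let $C_1\ge2$ exceed the constant in Lemma 4, and define
$$z_v(t)=e^{-s_v}+e^{s_v-2\Lambda}+g(t),\qquad g(t)=C_1\mu(1+t)\exp(\Delta e^{-\Theta}t).$$

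We check that $z$ satisfies the reverse of (2). Each of its first two terms changes by a factor at most $e$ across an edge, and $\Delta e^{1-\Theta}\le r/10$.

- If $s_v<\Lambda$, the first term satisfies the reverse inequality without the constant $\mu$, because $-r/2\ge r/10-r(1-e^{-1})$. The second term is at most $\mu$ and causes a deficit of at most $2r\mu\le\mu$.
- If $s_v\ge\Lambda$, the second term satisfies it, because $r/2\ge r/10$. The first term is at most $\mu$ and causes a deficit of at most $\mu$.

The inequality $g'\ge2\mu+\Delta e^{-\Theta}g$ covers both the deficit and the constant $\mu$.

Let $\psi(t)=\max\{0,\max_v(y_v-z_v)\}$. We have $z_v\ge1$ unless $0<s_v<2\Lambda$, and $z_v\ge y_v$ at anchors by Lemma 4. So $\psi(0)=0$, and (2) applies at any maximising vertex when $\psi>0$. This gives $\psi'\le\Delta e^{-\Theta}\psi$ almost everywhere, and hence $\psi\equiv0$.

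In the original time scale, the crest $s_u=\Lambda$ passes $u$ at time $t_u=j\tau+A(\varphi(u)+\Lambda)\le j\tau+2\tau$. We have shown that
$$y_u(t_u)\le y_*:=C\mu\tau\exp(C\tau e^{-\Theta}).$$
By inertia, the probability that $u$ defects at some time in $[t_u-A,t_u]$ is at most $e^{2A}y_*$.

**Step 3: between the waves.** Given a large time $t$, choose $j$ so that $t-2\tau\le t_u\le t$ for all $u$. If $v$ defects at time $t$, trace its defection backwards through the arrows that transmitted it. Stop at a mutation, or on first reaching a point $(u,t')$ with $t'\le t_u$. In the second case $t'\ge t_u-A$, since the crest times of neighbours differ by at most $A$.

Except with probability $\varepsilon$, the trace stays in $U_v$. Hence
$$y_v(t)\le\varepsilon+K(2\tau\mu+e^{2A}y_*),$$
which gives the remaining terms. ∎

*Proof of Theorem 1(b).* Fix $h'>h$. There is $K_0$ such that, for all large $n$, some lengths satisfy $\sum_e\ell_e\le h'N$ and $\sum_ue^{-d_\ell(v,u)}\le K_0$ for all $v$.

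Fix $0<\eta\le(64e\Delta^2)^{-1}$, and let $\ell_v^*$ be the largest length of an edge at $v$. Put $w_v=\ell_v^*/\eta$ if $\ell_v^*\ge\eta$, and $w_v=0$ otherwise. Then $\bar w\le2h'/\eta$ and $e^{-w_v}\le e^{1-\ell_v^*/\eta}$. Take
$$U_v=\{u:d_\ell(v,u)\le\Lambda/4\},\qquad \tau=\frac{\Lambda}{16e\Delta\eta}.$$
Then $|U_v|\le K_0\mu^{-1/4}$. Summing (1) over walks from outside $U_v$ gives
$$\varepsilon\le\exp\Big(2e\Delta\tau-\frac{\Lambda}{4\eta}\Big)\le\mu^{1/8}.$$

Take $\Theta=C_2+\log(1/\eta)$, with $C_2$ so large that Lemma 5 applies and its exponential factor is at most $\mu^{-1/4}$. Letting $n\to\infty$ and then $\mu\to0$, we obtain
$$\limsup_{\mu\to0}L_{\rm blind}(\mu)\le C\big[h'/\eta+\eta\log(e/\eta)\big].$$
Now let $h'\downarrow h$. If $h=0$, let $\eta\to0$. Otherwise take $\eta=c\sqrt{h/\log(2+1/h)}$, which is admissible for small $c$ because $h$ is bounded. ∎

*Proof of Theorem 2(a).* On the torus, use no walls and take $\Theta=\Lambda$, $\tau=\mu^{-1/(d+2)}$ and $U_v=B(v,2e^2\Delta\tau)$. Then $K\le C\tau^d$, and (1) gives $\varepsilon\le2e^{-\tau}$. Lemma 5 gives the bound.

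On a planar graph, take a separator with $k=\mu^{-1/2}$ and put walls of level $\Lambda$ on it, so that $\bar w\le C\Lambda\mu^{1/4}$. For a wall vertex let $U_v=\{v\}$. For any other vertex let $U_v$ be its component together with the adjacent wall vertices. A chain from outside $U_v$ contains an arrow into a wall vertex of $U_v$, so $\varepsilon\le Ck\tau\mu$. Apply Lemma 5 with $\Theta=\Lambda$ and $\tau=\mu^{-1/4}$. ∎

### 4.3 From global policies to timetables

**Lemma 6.** *Fix $\mu$ and an integer $H\ge1$. Let $j_n$ be the infimum of $H^{-1}\int_0^H\mathbb EJ\,dt$ over all timetables and initial configurations on $G_n$. Under any global policy, the long-run mean of $\mathbb EJ$ is at least $j_n-o(1)$, uniformly in the policy. The same holds with both classes restricted to uniform offers.*

*Proof.* Fix $\epsilon>0$, an initial configuration and a timetable $\theta$. For a large integer $k$, put $\theta'=\min(\theta,k^2)$.

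A ring that updates $v$ reads only the strategies in $B(v,2)$. In a given configuration, it has the same effect under $\theta$ and $\theta'$ unless its mark lies within $e^{\beta(\Gamma-ak^2)}$ of $0$ or of $1/\deg v$. Call such a mark *exceptional*. Let $E_v$ be the event that one of the following occurs in $[0,H]$:

- a ring updating a vertex of $B(v,2k)$ has an exceptional mark;
- there are $k$ rings at increasing times, the last updating $v$, with successive updated vertices at distance at most $2$.

Then
$$\mathbb P(E_v)\le CH\Delta^{2k}e^{-a\beta k^2}+(CH)^k/k!.$$
Choose $k$ so that $(1+k^2)$ times this bound is at most $\epsilon$. Outside $E_v$, the trajectory of $v$ is the same under $\theta$ and $\theta'$, and is determined by the clocks updating $B(v,2k)$. Therefore
$$Z_v=\mathbf 1_{E_v^c}\,\frac1H\int_0^H\big[X_v+\theta_v'(1-X_v)\big]dt\in[0,1+k^2]$$
depends only on those clocks, and $N^{-1}\sum_v\mathbb EZ_v\ge j_n-\epsilon$.

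Split $V$ into boundedly many classes, within each of which the $Z_v$ are independent. Hoeffding's inequality gives
$$\mathbb P\Big(\frac1H\int_0^HJ\,dt<j_n-2\epsilon\Big)\le C'e^{-c'N}.\tag{3}$$
The constants $c',C'$ do not depend on $n$, the timetable or the initial configuration.

Now take a global policy. Condition on its seed and on the history up to an integer time. Over the next $H$ generations it follows one of at most $2^{HI(N)}=e^{o(N)}$ timetables. Its trajectory is the one that this timetable produces from the same clocks. By a union bound in (3), the mean of $J$ over the window is at least $j_n-2\epsilon$ with probability $1-o(1)$. Since $j_n\le1$ and $\epsilon$ is arbitrary, averaging over consecutive windows proves the claim. Truncation preserves uniformity, which gives the last sentence. ∎

### 4.4 Lower bounds for global policies

We compare the spread of defection under a timetable with percolation in space–time. If the loss is small, a small further thinning gives every cluster a bounded mean size. Averaging the total thinning over time then produces edge lengths as in the definition of $h$.

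A *site* is a pair $z=(v,m)$ with $v\in V$ and $1\le m\le W$. Its *predecessors* are the sites $(u,m-1)$ with $u\in B(v,1)$. Each site is open or closed. The *cluster* $\mathcal C_z$ consists of the sites reached from $z$ by steps to predecessors, using only open sites. It is empty if $z$ is closed. We write $\langle\cdot\rangle$ for the average over all $NW$ sites.

#### Following a path

Let $v_0,\dots,v_k$ be a self-avoiding path, and let $2k+2\le m\le W$. A *route* $\rho$ is a sequence $j_0=0,j_1,\dots,j_k$ with increments in $\{0,1\}$. It *uses* the $2(k+1)$ sites
$$(v_i,\,m-i-j_i)\quad\text{and}\quad(v_i,\,m-i-j_i-1),\qquad0\le i\le k.$$
If these are all open, then $(v_k,m-k-j_k)\in\mathcal C_{(v_0,m)}$.

**Lemma 7.** *There are absolute constants $p_0<1$ and $c_0>0$, and measures $\nu_k$ on routes of total mass at least $c_0(k+1)$, with the following property. Let sites be open independently with probabilities $p_0e^{-x(z)}$, where $x(z)\in[0,\infty]$. Then the expected number of sites of $\mathcal C_{(v_0,m)}$ with first coordinate $v_k$ is at least*
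$$\sum_\rho\nu_k(\rho)e^{-x(\rho)},$$
*where $x(\rho)$ is the sum of $x$ over the sites used by $\rho$.*

*Proof.* First take $x=0$. Call a step from $(i,j)$ to $(i+1,j)$ or $(i+1,j+1)$ good if the four sites that it uses are open. These events have probability $p_0^4$ and finite range of dependence. For $p_0$ close to one they dominate supercritical oriented bond percolation, by [14]. By [15], the expected number of endpoints $j_k$ of open routes is at least $c_0(k+1)$.

For each such endpoint, select the lexicographically first open route to it. Let $\nu_k(\rho)$ be the probability that $\rho$ is selected. This depends neither on the path nor on $m$. For general $x$, retain each open site independently with probability $e^{-x(z)}$. A selected route survives with probability $e^{-x(\rho)}$. ∎

#### A thinning inequality

Let sites be open independently with probabilities $p(z)\le p_0$. Independently, let each site be a *source* with probability $1-e^{-\mu}$. Let $q(z)$ be the probability that $\mathcal C_z$ contains a source, and let $q^\circ(z)$ be the same probability when $z$ is forced open. The next lemma is an inhomogeneous form of Vanneuville's comparison [13], and its proof follows his.

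**Lemma 8.** *In percolation with probabilities $p'(z)=p(z)(1-q^\circ(z))$, the mean size of $\mathcal C_z$ is at most $q(z)/(\mu(1-p_0))$.*

*Proof.* Work with the probabilities $p$, and let $\mathcal A$ be the event that $\mathcal C_z$ has no source. Explore the cluster one site at a time, revealing whether sites are open but not whether they are sources. Let $\mathcal F$ be the record so far, and let $z'$ be the next site.

Let $\mathcal A_0\supseteq\mathcal A$ be the event that the cluster has no source when $z'$ is forced closed. Let $\mathcal A_1$ be the event that $z'$ is not a source and that no source is reached from it through unexamined open sites. Every examined open site is joined to $z$ without using $z'$, so $\mathcal A_0\cap\mathcal A_1\subseteq\mathcal A$.

Both events are decreasing, neither depends on whether $z'$ is open, and $\mathbb P(\mathcal A_1\mid\mathcal F)\ge1-q^\circ(z')$. Harris' inequality gives
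$$\mathbb P(z'\text{ open},\,\mathcal A\mid\mathcal F)\ge p'(z')\,\mathbb P(\mathcal A_0\mid\mathcal F)\ge p'(z')\,\mathbb P(\mathcal A\mid\mathcal F).$$
Thus, given $\mathcal A$, each newly examined site is open with conditional probability at least $p'$. Coupling site by site, the cluster conditioned on $\mathcal A$ dominates the $p'$-cluster. Finally,
$$\mathbb E\big[|\mathcal C_z|\,\big|\,\mathcal A\big]=\frac{\mathbb E\big[|\mathcal C_z|e^{-\mu|\mathcal C_z|}\big]}{1-q(z)}\le\frac{\mathbb E\big[1-e^{-\mu|\mathcal C_z|}\big]}{\mu(1-p_0)}=\frac{q(z)}{\mu(1-p_0)}.\qquad∎$$

#### Percolation inside the game

Fix a timetable and a large integer $M$. *Slot $m$* is the time interval $((m-1)M,mM]$. Let $o(v,m)$ be the integral of $\theta_v$ over this slot. For a small constant $\kappa>0$, call $(v,m)$ *clean* if $\sum_{u\in B(v,4)}o(u,m)\le\kappa$.

The *cell* of $v$ is $Q_v=\{v\}$ in (SD) and $Q_v=v+\{0,1\}^2$ in (PD). The site $(v,m)$ is *occupied* if $Q_v$ contains a defector at time $mM$. It is a *source* if the $\mathsf D$-mutation clock of $v$ rings in the last time unit of the slot.

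**Lemma 9.** *In (SD) or (PD) there is $\beta_0(\Delta,\delta)$ such that, for $\beta\ge\beta_0$ and suitable constants $M,\kappa$, sites can be declared open so that the following hold.*

1. *The openness and source variables are mutually independent. Those of slots after $m$ are independent of the game up to time $mM$.*
2. *An open site is occupied if it is a source or has an occupied predecessor.*
3. *A clean site is open with probability $p_0$. Any other site $z$ is open with probability $p_0e^{-C(1+o(z))}$ in (SD), and is closed in (PD).*

*Proof.* A *fault at $v$* is a ring of the $\mathsf C$-mutation clock of $v$, or a ring of a clock $(u\to v,s)$ for which
$$\text{the mark is at most }e^{-\beta\delta/2}\qquad\text{or}\qquad a\max(\theta_u,\theta_v)>\delta/2 .$$
Consider a ring that is not a fault, between agents with different strategies. It never makes the agent with the higher game payoff copy the other. If its mark is at most $r$, and $u$ plays $s$ and has the higher game payoff, then $v$ does copy $u$.

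If $(v,m)$ is clean, the expected number of faults in slot $m$ at any given vertex of $B(v,3)$ is at most
$$\mu M+2\Delta Me^{-\beta\delta/2}+4\Delta a\kappa/\delta.\tag{4}$$
We choose $M$ large first. We then make (4) as small as needed by choosing $\beta_0$ large and $\kappa,\mu$ small.

**Case (SD).** Fix a slot. Let $\mathcal E_u$ be the event that a $\mathsf C$-clock, of imitation or mutation, has a fault at $u$. Outside $\mathcal E_u$, a defector at $u$ remains a defector until the slot ends. These events are independent, and $\mathbb P(\mathcal E_u)\le1-e^{-(\Delta+1)M}$. Using extra randomness, write
$$\mathcal E_u=\bigcap_{v\in B(u,1)}\mathcal E_{u,v},$$
where the $\mathcal E_{u,v}$ are independent and have probability $\mathbb P(\mathcal E_u)^{1/(1+\deg u)}$.

Declare $(v,m)$ open if both of the following hold:

- none of the events $\mathcal E_{u,v}$ with $u\in B(v,1)$ occurs;
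- for each neighbour $u$, the clock $(u\to v,\mathsf D)$ rings in the slot with mark at most $re^{-a\beta\theta_v(t)}$.

If $u$ defects, then $v$ defects after such a ring. This gives property 2. Different sites use independent ingredients, which gives property 1.

By Jensen's inequality, the mean number of such rings from each neighbour is at least $rM\exp(-a\beta\,o(v,m)/M)$. So the site is open with probability at least $e^{-C(1+o(v,m))}$ in all cases, and at least $p_0$ if it is clean. Independent thinning gives property 3.

**Case (PD).** The last defector in a cell has two cooperating neighbours in that cell. So a cell without faults cannot lose its last defector.

Let $u\sim v$. Write $Q_u\setminus Q_v=\{u_1,u_2\}$ and $Q_u\cap Q_v=\{v_1,v_2\}$, with $u_i\sim v_i$. A *push from $u$* is a sequence of three rings
$$(u_1\to v_1,\mathsf D),\qquad(v_1\to u_1,\mathsf C),\qquad(u_2\to v_2,\mathsf D),$$
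all with marks at most $r$, such that no other clock updating $B(v,4)$ rings in between.

Suppose that $Q_u$ contains a defector, $Q_v$ does not, and a push without faults occurs.

- If $u_1$ defects and out-earns $v_1$, the first ring converts $v_1$.
- If $u_1$ defects and earns less than $v_1$, it has only one cooperating neighbour, so $u_2$ defects. The second ring then converts $u_1$.
- If $u_1$ cooperates, then $u_2$ defects.

In the last two cases, $u_2$ has the cooperating neighbours $u_1$ and $v_2$ at the third ring, and so converts $v_2$. In every case $Q_v$ acquires a defector.

Call $(v,m)$ good if the slot has no fault in $B(v,3)$, and its first $M-1$ time units contain a push from each neighbour of $v$. Good sites satisfy property 2. The probability of the four pushes tends to one as $M\to\infty$, uniformly in $\beta$ and $\mu\le1$. By (4), clean sites are therefore good with probability as close to one as we wish.

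The good events have finite range within a slot, and are independent across slots and of the sources. Apply [14] to the clean sites of each slot, with fresh randomness for each coupling, and close all other sites. ∎

#### A small loss gives small clusters

For a timetable and an initial configuration, put
$$H=(W+1)M,\qquad\lambda=\mu+\frac1H\int_0^H\mathbb EJ\,dt .$$

**Lemma 10.** *Under the hypotheses of Lemma 9, there are numbers $x(z)\in[0,\infty]$ such that percolation with probabilities $p_0e^{-x(z)}$ has mean cluster sizes $\chi(z)$ satisfying*
$$\max_z\chi(z)\le C/\mu,\qquad\langle\chi\rangle\le C\lambda/\mu,\qquad\langle\min(x,1)\rangle\le C\lambda.$$
*In (SD), moreover, $\langle x\rangle\le C\lambda$. The constants do not depend on $W$.*

*Proof.* Offers to defectors cost nothing, so $\lambda$ does not control all offers. We treat the affected sites separately. Call $(v,m)$ *lost* if $y_v((m-1)M)>1/2$. Inertia has four consequences:

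- the fraction of lost sites is at most $C\lambda$;
- $\langle\mathbb P(z\text{ occupied})\rangle\le C\lambda$;
- a lost site is occupied with probability at least $c_1=e^{-2M}/2$;
- if $(v,m)$ is not lost, then $v$ cooperates with probability at least $c_1$ at each time in the slot.

The last point gives $\langle o\,\mathbf 1_{\rm not\ lost}\rangle\le C\lambda$. Together with the first, it shows that the fraction of sites that are not clean is at most $C\lambda$.

Modify the percolation of Lemma 9 by opening each lost site with a fresh coin of probability $p_0$. Write the resulting probabilities as $p(z)=p_0e^{-x_0(z)}$. Then $\langle\min(x_0,1)\rangle\le C\lambda$, and in (SD) also $\langle x_0\rangle\le C\lambda$. We claim that, in the modified model,
$$q(z)\le C\,\mathbb P(z\text{ occupied}).\tag{5}$$

This is clear if $z$ is lost. Otherwise, let $\mathcal C^0$ be the cluster of $z$ with all lost sites closed. If $\mathcal C_z$ contains a source, then either $\mathcal C^0$ contains a source, or some site of $\mathcal C^0$ has a lost predecessor. In the first case $z$ is occupied.

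In the second case, choose such a lost predecessor in the latest possible slot, breaking ties by a fixed order. The event that a given site $z'$ is chosen depends only on slots after that of $z'$. It is therefore independent of whether $z'$ is occupied. If the chosen site is occupied, then so is $z$. Hence the second case has probability at most $\mathbb P(z\text{ occupied})/c_1$. This proves (5), and so $\langle q\rangle\le C\lambda$.

By Harris' inequality,
$$1-q^\circ(z)\ge e^{-\mu}\prod_{z'}(1-q(z')),$$
where $z'$ runs over the predecessors of $z$. Since $q\le p_0$, it follows that $\langle-\log(1-q^\circ)\rangle\le C\lambda$. Set $x=x_0-\log(1-q^\circ)$ and apply Lemma 8. ∎

*Proof of Theorem 1(c).* Take $W=8k_0$, with $k_0$ chosen below, and let $x$ be given by Lemma 10. Define
$$\bar x_v=\frac1W\sum_mx(v,m),\qquad\ell'_{uv}=4(\bar x_u+\bar x_v).$$
Let $d'(v,u)$ be the least $\ell'$-length of a path from $v$ to $u$ with at most $k_0$ edges, or $\infty$ if there is none.

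For each $u\ne v$ with $d'(v,u)<\infty$, fix a self-avoiding path attaining this minimum. For any route along it, the average of $x(\rho)$ over starting slots $m\in(W/2,W]$ is at most $4\sum_i\bar x_{v_i}\le d'(v,u)$. Lemma 7 and Jensen's inequality give
$$c_0\sum_{u\ne v}e^{-d'(v,u)}\le\frac2W\sum_{m>W/2}\chi(v,m)\le\frac C\mu .$$
So $\sum_ue^{-d'(v,u)}\le K_1$ for all $v$, where $K_1=C/\mu$ does not depend on $k_0$.

Choose $k_0=\lceil\mu^{-1}\log(2K_1)\rceil$ and put $\ell=\ell'+\mu$. Cut each $\ell$-shortest path into $j\ge0$ pieces of exactly $k_0$ edges, followed by a shorter piece. Summing over the endpoints of the pieces gives
$$\sum_ue^{-d_\ell(v,u)}\le K_1\sum_{j\ge0}\big(K_1e^{-\mu k_0}\big)^j\le2K_1 .$$
Also $N^{-1}\sum_e\ell_e\le4\Delta\langle x\rangle+\Delta\mu\le C\lambda$. Thus $\lambda\ge c\,h_{2K_1}(G_n)$ for every timetable and every initial configuration.

Neither $H$ nor $K_1$ depends on $n$, and $\limsup_nh_{2K_1}(G_n)\ge h$. Lemma 6 gives $L_{\rm glob}(\mu)\ge ch-C\mu$. Combining this with $L_{\rm glob}(\mu)\ge c\mu$ from part (a) completes the proof. ∎

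*Proof of Theorem 2(b).* Take $k_0=\lceil\mu^{-1/(d+2)}\rceil$, $W=8k_0$ and $n$ large. For each $\xi\in\mathbb Z^d$ with $|\xi|_1\le k_0$, fix a shortest path from $0$ to $\xi$, and translate it to start at each $v$.

For a fixed route we have $e^{-x(\rho)}\ge1-\sum_z\min(x(z),1)$, where the sum is over the sites used. So the average of $e^{-x(\rho)}$ over $v$ and $m\in(W/2,W]$ is at least
$$1-4(k_0+1)\langle\min(x,1)\rangle\ge1-Ck_0\lambda .$$
If the right side is below $1/2$, then $\lambda\ge c/k_0$. Otherwise Lemmas 7 and 10 give
$$C\lambda/\mu\ge\langle\chi\rangle\ge c\sum_{|\xi|_1\le k_0}(|\xi|_1+1)\ge ck_0^{d+1}.$$
In both cases $\lambda\ge c\mu^{1/(d+2)}$. The term $\mu$ in $\lambda$ is negligible in comparison, and Lemma 6 completes the proof. ∎

### 4.5 Uniform rewards

*Proof of Theorem 2(c).* Put $\tau=\mu^{-1/(d+1)}$ and $H=\lceil3\tau\rceil$. By Lemma 6, it suffices to show that $H^{-1}\int_0^H\mathbb EJ\,dt\ge c$ for every uniform timetable $\theta(t)$ and every initial configuration, when $n$ is large.

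Let $\mathcal P=\{t\le H:a\theta(t)>\delta/2\}$ and $\alpha=r/(48\Delta^2)$. On $\mathcal P$ we have $J\ge\min(1,\delta/(2a))$, so we may assume that $|\mathcal P|\le\alpha\tau/2$. Call a time $s$ *good* if $|\mathcal P\cap[s,t]|\le\alpha(t-s)$ for all $t>s$. By the one-sided Hardy–Littlewood maximal inequality, the good times in $[0,\tau]$ have measure at least $\tau/2$.

Fix $v$ and $t\in[2\tau,3\tau]$, and put $c_2=r/(8\log(5\Delta))$. Since $\mu\tau^{d+1}=1$, each of the following two independent events has probability at least $c$:

- no $\mathsf C$-mutation clock in $B(v,2\tau)$ rings during $[0,3\tau]$;
- some $\mathsf D$-mutation clock in $B(v,c_2\tau)$ rings at a good time in $[0,\tau]$.

Condition on the first event. Let $(v_0,s)$ be the first ring of the second kind, and condition on the history up to time $s$. It remains to show that $v$ defects at time $t$ with conditional probability at least $1/2$.

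Define
$$\omega_u=(5\Delta)^{-\operatorname{dist}(v_0,u)},\qquad Y=\sum_u\omega_u(1-X_u).$$
Then $Y\le1/4$ while $v_0$ defects, and $Y\ge1$ when it cooperates. We bound the drift of $Y$ while $v_0$ defects.

At times outside $\mathcal P$, consider an edge joining a cooperator $u$ to a defector. Its contribution to the drift is at most
$$\big(-r+5\Delta e^{-\beta\delta/2}\big)\omega_u\le-r\omega_u/2,$$
provided $\beta_0$ is large. In a breadth-first tree rooted at $v_0$, every cooperator lies in the subtree of some cooperator $u$ whose parent defects. That subtree has weight at most $5\omega_u/4$. So imitation contributes at most $-rY/4$ to the drift.

At times in $\mathcal P$, imitation contributes at most $5\Delta^2Y$. The remaining $\mathsf C$-mutations occur at distance greater than $\tau$ from $v_0$, and contribute at most $5^{-\tau}$.

For $s\le t'\le3\tau$, put
$$\Phi(t')=\exp\Big(\frac r4\big|[s,t']\setminus\mathcal P\big|-5\Delta^2\big|[s,t']\cap\mathcal P\big|\Big).$$
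As $s$ is good, $e^{r(t'-s)/8}\le\Phi(t')\le e^\tau$. Stop the process $\Phi Y$ when $v_0$ first cooperates. Its expectation at time $t$ is at most $1/4+3\tau(e/5)^\tau\le1/2$.

If it has been stopped by time $t$, its value is at least one. If it has not been stopped and $v$ cooperates at time $t$, its value is at least $e^{r\tau/8}(5\Delta)^{-c_2\tau}=1$. Markov's inequality completes the proof. ∎

### 4.6 Which networks have zero entropy

*Proof of Proposition 3.* Suppose that $|B(v,k)|\le Ke^{\gamma k}$. Then the lengths $\ell\equiv2\gamma$ make $\sum_ue^{-d_\ell(v,u)}$ uniformly bounded, so $h\le\Delta\gamma$. Hence subexponential growth implies $h=0$.

Let $G$ be vertex-transitive with $h_K(G)<\gamma$. The distance $d_\ell$ is concave in $\ell$, so the constraints defining $h_K$ are convex. We may therefore average admissible lengths over all automorphisms. Each edge orbit has at least $N/2$ edges, so the averaged lengths are at most $2\gamma$. It follows that $|B(v,k)|\le Ke^{2\gamma k}$. This proves the converse.

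For amenability we use the standard ball-carving argument. Suppose $h=0$, and fix a small $\eta>0$. For some $K$ and all large $n$, there are admissible lengths with $\sum_e\ell_e\le\eta^2N$. Delete the edges longer than $\eta$, of which there are at most $\eta N$.

In any subgraph of what remains, balls satisfy $|B(v,k)|\le Ke^{\eta k}$. So each $v$ has a radius $k\le1+\eta^{-1}\log K$ with $|B(v,k+1)|\le e^{2\eta}|B(v,k)|$. Cut off this ball, deleting at most $C\eta|B(v,k)|$ edges, and repeat. In total, at most $C\eta N$ edges are deleted, and the pieces have bounded size. On an expander family this is impossible for small $\eta$.

Finally, consider the lamplighter graph over a cycle of length $n$. Its vertices are pairs in $\{0,1\}^n\times\mathbb Z/n\mathbb Z$. An edge either moves the position by one or flips the bit at the current position. The graph is vertex-transitive, and $|B(v,2k)|\ge2^k$ for $k\le n$. Hence $h>0$. Deleting the moves across every $k$-th edge of the cycle removes $O(N/k)$ edges for $n\ge k$, and leaves components of size at most $k2^k$. So this family is amenable. ∎

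## 5 Conclusions and Future Work

For strict dilemmas under sufficiently strong selection, one geometric quantity decides whether local information has a welfare value in large bounded-degree populations with rare mutation. If the minimal volume entropy is zero, a fixed timetable approaches the maximal welfare. If it is positive, no policy based on global reports does so.

On lattices, in the same regime, the constant welfare gap between POP and NEB is due to the requirement that POP treat all cooperators alike. Once offers may vary across space, the gap tends to zero without any observation. Local information then improves only the rate, from $\mu^{1/(d+2)}$ to $\mu$, up to logarithmic factors.

Several questions remain open:

- Our lower bounds for global policies need $\beta\ge\beta_0$, and we have not estimated $\beta_0$. We do not know whether zero entropy remains necessary under weak selection.
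- When $h>0$, the bounds $h$ and $\sqrt{h\log(2+1/h)}$ on the limiting loss do not match. On lattices, a factor $\log^2(1/\mu)$ remains.
- The constant loss of uniform policies is proved only for strict dilemmas, and not for the weak Prisoner's Dilemma.
- The deterministic imitate-the-best rule used in most simulations of [3, 4] is not covered.
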